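# Two-Way Conformal Prediction: Exact Coverage for Every Agent and Every Region at All Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated conformal prediction guarantees coverage for each agent, but its localization is only as good as an estimated conditional distribution. We ask whether one nested family of prediction sets can be exact both for each of $K$ agents and for each of $M$ covariate regions, and remain accurate when most agent–region pairs contain no data. We construct such a family by repeatedly flipping coins and reassigning the heads through a transportation problem. Its coverage is exactly $1-\alpha$ in both directions, for every $\alpha$ and under arbitrary heterogeneity. When the scores are uniform up to unknown agent and region shifts, its coverage given the data, the agent and the instance has mean squared error at most $4(K+M-1)/(3N)$, where $N$ is the total sample size. The bound needs no overlap condition, has the optimal order, and extends to level-dependent effects and misspecified scores. Calibrating each pair separately must instead pay order $\min(1,KM/N)$.

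## 1 Introduction

A prediction set used across hospitals should be reliable at each hospital and for each kind of patient. Min et al. [15] call these requirements **agent-specific** and **instance-specific**. Their personalized federated conformal prediction (PFCP) transforms the score by an estimated conditional distribution function $\widehat F_{\rm agg}$, and then calibrates on the target agent alone.

The two requirements therefore have different standing. Coverage for the agent holds however poor the estimate is. Coverage for a kind of patient has no such protection, even if the federation has seen thousands of these patients.

Nontrivial distribution-free coverage at each covariate value is impossible [12], so we localize to regions, such as the K-means cells used in [15] to assess conditional coverage. One could calibrate separately within each agent–region pair. But with 1000 agents, 1000 regions and 100 observations per agent, at least 90% of the pairs are empty.

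**Problem formulation.** Let $(A_i,X_i,Y_i)$, $i\in[N]$, be observations with agent labels $A_i\in[K]$. The last one is the test point, and $Y_N$ is unobserved. A fixed partition of the covariate space gives region labels $B_i=b(X_i)\in[M]$. Agent $k$ has a pretrained score $s_k$, which may be its PFCP score, and $S_i=s_{A_i}(X_i,Y_i)$. We seek sets

$$\widehat C_\alpha=\{y:\ s_{A_N}(X_N,y)\text{ is below a threshold }\hat t_\alpha\}$$

that are nested in $\alpha$ and satisfy

$$\mathbb P(Y_N\in\widehat C_\alpha\mid A_N=k)=\mathbb P(Y_N\in\widehat C_\alpha\mid B_N=m)=1-\alpha\quad\text{for all }k,m,\alpha. \tag{1}$$

In other words, we seek one p-value that is monotone in the score and exactly uniform given either label.

A random number that ignores the data satisfies (1), so accuracy is essential. With $\mathcal D$ denoting the calibration data and all randomization, we measure it by

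$$\mathcal E(\alpha)=\mathbb E\Big[\big\{\mathbb P(Y_N\in\widehat C_\alpha\mid\mathcal D,A_N,X_N)-(1-\alpha)\big\}^2\Big].$$

By Jensen's inequality, $\mathcal E(\alpha)^{1/2}$ bounds the test-conditional miscoverage error of [15], averaged over agents. For atomless scores it also bounds the probability that $\widehat C_\alpha$ and the oracle conditional set disagree about $Y_N$.

**Contributions.** We introduce two-way conformal prediction (TWCP).

- TWCP gives nested threshold sets satisfying (1). A threshold is computed from an expected $O(\log N)$ transportation problems.
- We bound $\mathcal E(\alpha)$ by $O((K+M)/N)$ plus an approximation term, uniformly in $\alpha$. The bound has no logarithmic factor and no condition on which pairs are occupied. Additive agent and region effects are removed automatically.
- We show that for fixed $\alpha$ the order $(K+M)/N$ cannot be improved, even by conservative methods, and that validity within every pair costs $\min(1,KM/N)$.

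**Related work.** Mondrian conformal prediction [18] solves the problem for a single partition. Taking the larger of two Mondrian p-values, in the manner of max-p aggregation [20], protects two partitions but can overcover by a constant (Section 3). In federated learning, Lu et al. [13] obtain coverage for a mixture of agents, Wen et al. [19] add covariate groups, and Vejling et al. [17] obtain asymptotic personalized coverage under covariate shift.

Overlapping groups are treated by Jung et al. [10] and by Gibbs et al. [6], whose work is closest to ours. Their randomized method satisfies (1) one level at a time, but its sets need not be nested, even for two partitions (Section 3). Min et al. [14, Corollary 2] bound the conditional miscoverage of a related quantile regression method with $D$ features by $(D\log N/N)^{1/3}$ plus an approximation term. That result concerns one level and general feature classes, under different regularity conditions. Our exponent $1/2$ is the one known for quantile regression under conditions on the design [2].

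Crossing quantile curves can be rearranged [4], but rearrangement does not preserve the exact balance equations. Carlier et al. [3] impose balance and non-crossing together in one transport problem. To our knowledge, neither the threshold form of the resulting sets nor a design-free error bound is known for that problem. Ding et al. [5] combine nesting with long-run marginal calibration in the online setting.

Several ingredients of our construction are classical. Recursive cutting goes back to Tukey [16], dyadic splitting of uniform samples to [1, 11], and recursive halving of bipartite graphs to [7]. The duality with quantile regression is that of regression rank scores [8]. Counting interpolated points is also used in [6].

## 2 Methodology

Call a vector *additive* if it lies in

$$\mathcal H=\{(\mu_{A_i}+\nu_{B_i})_{i\in[N]}:\ \mu\in\mathbb R^K,\ \nu\in\mathbb R^M\}.$$

This space has dimension at most $D=K+M-1$. Let $Q(\cdot\mid k,x)$ be the quantile function of the score given $(A,X)=(k,x)$.

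### 2.1 Calibration at a single level

Applied to $\mathcal H$, the method of [6] excludes point $i$ with probability $z_i$. The vector $z\in[0,1]^N$ maximizes $\sum_i z_iS_i$ subject to having average $\alpha$ within every agent and every region.

Solving this problem separately for each $\alpha$ produces the crossings. We instead solve one problem at the median and recurse within the two halves. To keep the halves free of fractional points, we let coin flips set the quotas.

### 2.2 Two-way conformal prediction

Step 1. Draw independent fair coins $\xi_{v,i}\in\{0,1\}$ for every finite binary word $v$ and every $i\in[N]$, and a uniformly random ordering of $[N]$. The same draws serve all $y$ and $\alpha$. For a trial response $y$, set $S_N=s_{A_N}(X_N,y)$ and $G_\emptyset=[N]$.

Step 2. Given $G_v$, choose $z\in\{0,1\}^{G_v}$ to

$$\text{maximize }\sum_{i\in G_v}z_iS_i\quad\text{subject to}\quad\sum_{i\in G_v}(z_i-\xi_{v,i})h_i=0\ \text{ for all }h\in\mathcal H. \tag{2}$$

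Thus the heads move to high scores, while every agent and every region keeps its number of heads. Break ties lexicographically in the random ordering.

Step 3. Set $G_{v1}=\{i\in G_v:z_i=1\}$ and $G_{v0}=G_v\setminus G_{v1}$, and repeat Step 2 on both. Each point $i$ follows an infinite binary word. Let $W_i^y\in[0,1]$ be the number with these binary digits.

Step 4. Return $\widehat C_\alpha=\{y:W_N^y\le1-\alpha\}$.

Only finitely many steps are needed to compute the set (Section A.1). We write $W_i$ when $y=Y_N$.

**Lemma 2.1** (Threshold form)**.** *Fix the labels, the randomization and all scores except $S_i=s$. For each word $v$, the set $I_v=\{s:i\in G_v\}$ is an interval, possibly empty, on which $G_v$ is constant. Moreover, $I_{v0}$ lies to the left of $I_{v1}$. Hence $W_i$ is nondecreasing in $s$, and the $\widehat C_\alpha$ are nested threshold sets.*

**Remark 2.2.** Each agent sends its scores and region labels once. Adding an additive vector to the scores does not change any solution of (2). Soft localization, as in [9], is obtained by drawing $B_i$ from a kernel given $X_i$ and treating the draw as part of the covariate.

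### 2.3 Theoretical Analysis

**Theorem 2.3** (Exact validity)**.**

1. *For any fixed data, the multiset of values $W_i$ within any one agent, or any one region, is distributed as an i.i.d. uniform sample of that size.*
2. *Suppose the observations of the test agent are exchangeable given all agent labels and the other agents' data. Then the coverage under this conditioning is exactly $1-\alpha$, for every $\alpha\in(0,1)$.*
3. *If the $N$ triples are exchangeable, then (1) holds for all labels of positive probability.*

Part 2 is the personalized guarantee of [15]. Part 3 adds exact coverage in every region, for a test point drawn from the federation.

For the rest of this section, the triples are i.i.d. and the conditional law of the score given $(A,X)$ has no atoms. The agents' distributions may differ arbitrarily. Let

$$T(w)=\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jw,\mathbb Z)\le\tfrac23$$

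be the Takagi function.

**Theorem 2.4** (Conditional accuracy)**.** *For any $\mu\in\mathbb R^K$ and $\nu\in\mathbb R^M$, put*

$$\bar\delta=\mathbb E\sup_{0<u<1}\big|Q(u\mid A,X)-u-\mu_A-\nu_B\big|.$$

*Then, for every $\alpha\in(0,1)$,*

$$\mathcal E(\alpha)\le 2T(\alpha)\frac{D}{N}+6\bar\delta\le\frac{4(K+M-1)}{3N}+6\bar\delta .$$

For the PFCP score with a continuous $\widehat F_{\rm agg}$, the choice $\mu=\nu=0$ makes $\bar\delta$ at most the average of the total variation error $\delta_1(X;\widehat F_{\rm agg})$ studied in [15].

The next result lets the effects vary with the level, and its approximation term is squared.

**Assumption 1.** Almost surely, $Q(\cdot\mid A,X)$ is $L$-Lipschitz on $[0,1]$.

**Assumption 2.** The reference curves $q(u\mid k,x)=\mu_k(u)+\nu_{b(x)}(u)$ are differentiable in $u$. Almost surely, $1/L\le q'\le L$ and $\log q'$ is $\gamma$-Lipschitz on $[0,1]$.

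Assumption 1 is a uniform version of the density lower bound in [15]. Assumption 2 restricts only the benchmark, which the method does not use. Write $\epsilon=Q-q$. With $\|\cdot\|_2$ the $L^2$ norm over $(A,X)$, define

$$\delta=\Big\|\sup_u|\epsilon(u)|\Big\|_2,\qquad\omega(\eta)=\Big\|\sup_{|u-u'|\le\eta}|\epsilon(u)-\epsilon(u')|\Big\|_2,\qquad\Delta=\delta+\sum_{j\ge1}\omega(2^{-j}).$$

**Theorem 2.5** (Oracle inequality)**.** *Under Assumption 1, for every $q$ satisfying Assumption 2,*

$$\sup_\alpha\mathcal E(\alpha)\le16L^2e^{4\gamma}\Big(\frac DN+\Delta^2\Big).$$

*Moreover, $\Delta\le\delta\{4+2\log_2^+(L/\delta)\}$, and $\Delta=0$ if $\delta=0$.*

**Corollary 2.6.** *Let $X\in[0,1]^d$ and $Q(u\mid k,x)=\mu_k(u)+\nu(u,x)$, where every curve $Q(\cdot\mid k,x)$ satisfies the derivative bounds of Assumption 2. Suppose $\nu$ and $\partial_u\nu$ are $\beta$-Hölder in $x$ for the sup norm, with constant $C_0$ and $0<\beta\le1$. Use cubes of side $1/\lceil N^{1/(2\beta+d)}\rceil$ as regions. Then*

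$$\sup_\alpha\mathcal E(\alpha)\le C\Big(\frac KN+N^{-2\beta/(2\beta+d)}\Big),$$

*where $C$ depends only on $L,\gamma,C_0$ and $d$.*

With $n=N/K$ observations per agent, personalization costs $1/n$, and localization has the nonparametric rate of the pooled sample. No density ratio is estimated, and the agents' covariate distributions need not overlap.

**Theorem 2.7** (Lower bound)**.** *Let $V$ be a function of $(A,X)$ that is uniform on $J$ values, and let the score be $S=Y\in[0,1]$. Suppose a threshold method has coverage at least $1-\alpha$ given each value of $V_N$, for every conditional law of $Y$. When $Y$ is uniform and independent of $(A,X)$, this method has*

$$\mathcal E(\alpha)\ge\frac1{4e}\min\Big\{\sigma^4,\ \sigma^2\frac JN\Big\},\qquad\sigma^2=\alpha(1-\alpha).$$

Suppose all agent–region pairs are equally likely, and fix $\alpha$. Taking $V=A$ and $V=B$ shows that the order $(K+M)/N$ is optimal for $K+M\le N$. Taking $V=(A,B)$ shows that validity within every pair costs $\min(1,KM/N)$. In the range $K+M\ll N\le KM$, the error of TWCP therefore vanishes, while that of every such method stays bounded away from zero.

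## 3 Examples

The following examples are exact calculations. We report no simulations.

### 3.1 Level-by-level calibration is not nested

Take three agents (rows), three regions (columns) and one point per pair, with scores

$$\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix}.$$

The test point is entry $(3,3)$. At $\alpha=1/3$, the solution $z$ of Section 2.1 is the unique permutation matrix of maximum weight, the identity. At $\alpha=2/3$, the matrix with entries $1-z_i$ is the unique one of minimum weight, the transposition $(1\,2)$.

So $z_{33}=1$ in the first case and $z_{33}=0$ in the second. The trial response belongs to the 33% set but not to the 67% set. This persists under small perturbations of the scores.

### 3.2 The union of two Mondrian sets is not accurate

Let $A$ and $B$ be independent fair bits, let $S=A+B+U$ with $U$ independent and uniform, and let $\alpha<1/2$. As $N\to\infty$, the two Mondrian thresholds tend to $A+2-2\alpha$ and $B+2-2\alpha$. The union of the sets covers three pairs with limiting probability $1$, and the pair $(1,1)$ with limiting probability $1-2\alpha$. For TWCP, Theorem 2.4 gives $\mathcal E(\alpha)\le4/N$.

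### 3.3 One agent and one region

Here TWCP accepts the $n_0\sim\mathrm{Bin}(N,1-\alpha)$ smallest scores. Given $n_0$, the conditional coverage has mean $n_0/N$ and variance $n_0(N-n_0)/\{N^2(N+1)\}$. Hence $\mathcal E(\alpha)=2\alpha(1-\alpha)/(N+1)$. At $\alpha=1/2$, the first bound in Theorem 2.4 is asymptotically twice this value.

## 4 Conclusion

A single conformal p-value can be exact for every agent and every region while remaining monotone in the score. Its statistical cost grows with the sum of the numbers of agents and regions rather than their product. TWCP can replace the calibration step of PFCP, retaining its personalized guarantee and adding a regional one that does not depend on the quality of $\widehat F_{\rm agg}$.

## A Technical Appendices

### A.1 Implementation Details

Problem (2) is a transportation problem with one unit-capacity edge from $A_i$ to $B_i$ for each $i\in G_v$.

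Let $v_j$ be the first $j$ binary digits of $1-\alpha$, using the terminating expansion if there is one. Apply Lemma 2.1 with $i=N$, starting from $I_\emptyset=\mathbb R$. At $v_j$, solve (2) twice, once with $z_N=0$ and once with $z_N=1$. Comparing the two values splits $I_{v_j}$ into its children. Accept any child to the left of the path, reject any child to its right, and continue on $I_{v_{j+1}}$. Stop when that interval is empty.

Let $n_j$ be the size of $G_{v_j}$ on $I_{v_j}$, with $n_j=0$ if the interval is empty. A child's size equals the number of coins showing its digit, so $\mathbb En_j\le N2^{-j}$. The expected number of rounds is at most

$$\sum_{j\ge0}\min(1,N2^{-j})\le\log_2N+3.$$

### A.2 Proofs

#### A.2.1 Proof of Lemma 2.1

We use induction on the length of $v$. On $I_v$, the set $G_v$ is fixed, and so is the feasible set of (2).

The best feasible vector with $z_i=0$, including tie-breaking, does not depend on $s$. The same is true of the best one with $z_i=1$. The objective of the second minus that of the first is $s$ plus a constant. So the first is chosen on a left part of $I_v$ and the second on the rest. If only one of them exists, it is always chosen. On each part the children of $G_v$ are constant. ∎

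#### A.2.2 Proof of Theorem 2.3

Let $\mathcal I$ be the index set of an agent or a region, and put $n_v=|\mathcal I\cap G_v|$. The indicator of $\mathcal I$ is additive, so (2) gives

$$n_{v1}=\sum_{i\in\mathcal I\cap G_v}\xi_{v,i}.$$

Given all earlier levels, the counts $n_{v1}$ for words $v$ of one length are therefore independent $\mathrm{Bin}(n_v,1/2)$ variables. The prefix counts of $|\mathcal I|$ independent fair binary sequences obey the same recursion. Prefix counts determine the multiset of sequences, which proves part 1.

Permuting the observations permutes $(W_i)$ in distribution. In part 2, the values $W_i$ of the test agent are thus conditionally exchangeable. Hence $W_N$ has the law of a uniformly chosen element of their multiset, which is uniform by part 1. For part 3, apply the same argument conditionally on $(A_i)_{i\le N}$, and separately on $(B_i)_{i\le N}$. ∎

#### A.2.3 A midpoint inequality

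Both upper bounds follow from an inequality for a single split. It compares the error at a new level with the average of the errors at the two neighboring levels, so errors are not multiplied along the recursion.

Condition on all $(A_i,X_i)$, and write $S_i=Q_i(U_i)$ with independent uniform $U_i$. Let $c_i(w)$ be the probability that $W_i\le w$, given the other scores and all randomization. Put $R_i(w)=c_i(w)-w$. By Theorem 2.3(1), $W_i$ has no atoms, so $R_i(0)=R_i(1)=0$ almost surely.

**Lemma A.1.** *Suppose each $S_i$ is atomless, and each $Q_i$ is extended to a nondecreasing function on $\mathbb R$ with*

$$Q_i(u')-Q_i(u)\le L(u'-u)+2\kappa_i\qquad(u\le u'). \tag{3}$$

*Let $w\in(0,1)$ be an odd multiple of $\eta=2^{-j}$. Let $h\in\mathcal H$, and put $\phi_i(t)=\int_0^t\{Q_i(w+u)-h_i\}\,du$. Then*

$$\sum_i\mathbb E\phi_i(R_i(w))\le\frac12\sum_i\mathbb E\big[\phi_i(R_i(w-\eta))+\phi_i(R_i(w+\eta))\big]+\eta\Big(LD+\sum_i\kappa_i\Big).$$

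*Proof.* Let $v$ be the word whose dyadic interval is $[w-\eta,w+\eta]$. Write $G=G_v$ and $\xi_i=\xi_{v,i}$, and let $z$ solve (2). Put

$$l_i=c_i(w-\eta),\qquad r_i=c_i(w+\eta),\qquad\Phi_i(u)=\phi_i(u-w).$$

Each $\Phi_i$ is convex. By Lemma 2.1, up to null sets, $i\in G$ exactly when $U_i\in(l_i,r_i)$, and $i\in G_{v1}$ exactly when $U_i\in(c_i(w),r_i)$. The endpoints $l_i,r_i$ are determined by the first $|v|$ levels, so they do not depend on the coins at $v$.

**Part 1: the gain from sorting.** Let $\Gamma=\sum_{i\in G}(z_i-\xi_i)S_i$. By the constraint in (2), we may replace $S_i$ here by $S_i-h_i$. Integrating over $U_i$ gives

$$\mathbb E[\mathbb 1(i\in G)z_i(S_i-h_i)]=\mathbb E[\Phi_i(r_i)-\Phi_i(c_i(w))],$$

$$\mathbb E[\mathbb 1(i\in G)\xi_i(S_i-h_i)]=\tfrac12\mathbb E[\Phi_i(r_i)-\Phi_i(l_i)].$$

Therefore

$$\mathbb E\Gamma=\sum_i\mathbb E\Big[\frac{\Phi_i(l_i)+\Phi_i(r_i)}2-\Phi_i(c_i(w))\Big]. \tag{4}$$

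**Part 2: duality.** The constraint matrix of (2) is the incidence matrix of a bipartite multigraph, so it is totally unimodular. Since the quotas are integers, the relaxation to $z\in[0,1]^G$ has integral vertices [21] and the same optimal value. Linear programming duality then gives

$$\Gamma=\min_{\theta\in\mathcal H}\sum_{i\in G}\ell_i(\theta_i),\qquad\ell_i(t)=(1-\xi_i)(S_i-t)_++\xi_i(t-S_i)_+ .$$

For $\lambda>0$, let $\hat\theta$ be the unique minimizer over $\mathcal H$ of $\sum_{i\in G}\ell_i(\theta_i)+\lambda\|\theta\|^2$. Put $\Gamma_\lambda=\sum_{i\in G}\ell_i(\hat\theta_i)$.

Comparison with an unpenalized minimizer shows that $\Gamma_\lambda\to\Gamma$ as $\lambda\downarrow0$. Comparison with $\theta=0$ shows that $0\le\Gamma_\lambda\le\sum_i|S_i|$, which is bounded under our conditioning. Hence $\mathbb E\Gamma_\lambda\to\mathbb E\Gamma$.

On any $D+1$ coordinates, $\mathcal H$ restricts to a proper subspace. Independent atomless scores avoid that subspace almost surely. Consequently,

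$$\#\{i\in G:\hat\theta_i=S_i\}\le D\quad\text{almost surely}. \tag{5}$$

**Part 3: varying one point.** Fix $i$, and condition on everything except $(U_i,\xi_i)$. Drop the subscript from $l_i,r_i,Q_i$ and $\Phi_i$, and suppose first that $l<r$. By Lemma 2.1, the set $G$ is the same for all $U_i\in(l,r)$. For this $G$, the function

$$f(t)=\min\Big\{\sum_{i'\in G\setminus\{i\}}\ell_{i'}(\theta_{i'})+\lambda\|\theta\|^2:\ \theta\in\mathcal H,\ \theta_i=t\Big\}$$

is finite and strongly convex, and it does not depend on $(U_i,\xi_i)$.

Let $\theta^-\le\theta^0\le\theta^+$ minimize $f(t)+t$, $f(t)$ and $f(t)-t$, respectively. Since $\hat\theta_i$ minimizes $f+\ell_i$, it is the point nearest to $S_i$ in $[\theta^0,\theta^+]$ if $\xi_i=0$, and in $[\theta^-,\theta^0]$ if $\xi_i=1$. The conditional mean of $\mathbb 1(i\in G)\ell_i(\hat\theta_i)$ is therefore

$$e_i=\frac12\int_l^r\big[\{\theta^--Q(u)\}_++\{Q(u)-\theta^+\}_+\big]\,du .$$

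Define $p_i^-\le p_i^+$ in $[l,r]$ by

$$p_i^-=l+\mathrm{Leb}\{u\in(l,r):Q(u)<\theta^-\},\qquad p_i^+=r-\mathrm{Leb}\{u\in(l,r):Q(u)>\theta^+\}.$$

If $U_i\in(p_i^-,p_i^+)$, then $\hat\theta_i=S_i$ for at least one value of $\xi_i$. When $l=r$, set $p_i^\pm=l$ and $e_i=0$. Summing over $i$ and using (5), we obtain

$$\tfrac12\sum_i\mathbb E(p_i^+-p_i^-)\le D. \tag{6}$$

**Part 4: convexity.** Let $Q^-$ be the left limit of $Q$ at $p_i^-$, and let $Q^+$ be its right limit at $p_i^+$. Then $Q^\pm-h_i$ is a subgradient of $\Phi$ at $p_i^\pm$. Also $Q^-\le\theta^-$ whenever $p_i^->l$. It follows that

$$\begin{aligned}\int_l^r(\theta^--Q)_+&\ge\int_l^{p_i^-}(Q^--Q)\\&=\Phi(l)-\Phi(p_i^-)-(Q^--h_i)(l-p_i^-)\\&\ge\Phi(l)-\Phi(l+\eta)+\eta(Q^--h_i),\end{aligned}$$

where the last step is the subgradient inequality evaluated at $l+\eta$. Symmetrically,

$$\int_l^r(Q-\theta^+)_+\ge\Phi(r)-\Phi(r-\eta)-\eta(Q^+-h_i).$$

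Both bounds also hold when $l=r$, with zero on the left. By (3), $Q^+-Q^-\le L(p_i^+-p_i^-)+2\kappa_i$. Adding the two bounds, summing over $i$ and applying (6) gives

$$\mathbb E\Gamma_\lambda=\sum_i\mathbb Ee_i\ge\sum_i\mathbb E\Big[\frac{\Phi_i(l_i)+\Phi_i(r_i)}2-\frac{\Phi_i(l_i+\eta)+\Phi_i(r_i-\eta)}2\Big]-\eta\Big(LD+\sum_i\kappa_i\Big).$$

Let $\lambda\downarrow0$ and compare with (4). The lemma follows because

$$\Phi_i(l_i+\eta)=\phi_i(R_i(w-\eta)),\qquad\Phi_i(r_i-\eta)=\phi_i(R_i(w+\eta)).\qquad∎$$

In the next two proofs, we divide the inequality of Lemma A.1 by $N$ and average over the $(A_i,X_i)$. All indices then contribute equally, so we drop $i$. Note that $\mathcal E(\alpha)=\mathbb ER(1-\alpha)^2$.

Since $c$ is nondecreasing and $\mathbb Ec(w)=w$, we have $\mathbb E|c(w)-c(w')|=|w-w'|$. Thus $\mathcal E$ is continuous, and it suffices to treat dyadic levels.

#### A.2.4 Proof of Theorem 2.4

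Assume $\bar\delta<\infty$. Write $Q(u)=u+\mu_A+\nu_B+\epsilon(u)$, and extend $\epsilon$ outside $(0,1)$ by its one-sided limits at the endpoints. Then (3) holds with $L=1$ and $\kappa=\sup|\epsilon|$, and $\mathbb E\kappa=\bar\delta$.

At level $w$, take $h=w+\mu_A+\nu_B$. The function in Lemma A.1 is then

$$\phi_w(t)=\frac{t^2}2+\int_w^{w+t}\epsilon(u)\,du,\qquad\text{and}\qquad|\phi_w(t)-\phi_{w\pm\eta}(t)|\le2\eta\kappa .$$

Put $\Psi(w)=\mathbb E\phi_w(R(w))$. Then $\Psi(0)=\Psi(1)=0$. For $w$ an odd multiple of $\eta=2^{-j}$, Lemma A.1 gives

$$\Psi(w)\le\frac{\Psi(w-\eta)+\Psi(w+\eta)}2+\eta\Big(\frac DN+3\bar\delta\Big).$$

For such $w$, the Takagi function satisfies

$$T(w)=\frac{T(w-\eta)+T(w+\eta)}2+\eta .$$

Indeed, the terms of its series with index below $j-1$ are affine on $[w-\eta,w+\eta]$. The term with index $j-1$ equals $\eta$ at $w$ and zero at the endpoints. Later terms vanish at all three points.

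Induction on $j$ now gives $\Psi(w)\le T(w)(D/N+3\bar\delta)$. Since $|R|\le1$,

$$\mathbb ER(w)^2\le2\Psi(w)+2\bar\delta\le2T(w)\frac DN+\{6T(w)+2\}\bar\delta .$$

Finally, $T$ is continuous and $T(1-\alpha)=T(\alpha)$. Because $\operatorname{dist}(w,\mathbb Z)+\frac12\operatorname{dist}(2w,\mathbb Z)\le\frac12$, grouping the series in pairs gives $T\le\frac12\sum_{j\ge0}4^{-j}=\frac23$. ∎

#### A.2.5 Proofs of Theorem 2.5 and Corollary 2.6

Assume $\Delta<\infty$. Extend $q$ linearly outside $[0,1]$ with its endpoint slopes, and extend $\epsilon$ by its endpoint values. Then $Q=q+\epsilon$ satisfies (3) with $\kappa=0$.

At level $w$, take $h=q(w)$, which is additive. The function in Lemma A.1 is

$$\phi_w(t)=g_w(t)+\int_0^t\epsilon(w+u)\,du,\qquad g_w(t)=t^2\int_0^1(1-u)\,q'(w+ut)\,du .$$

Assumption 2 gives $g_w(t)\ge t^2/(2L)$ and $g_w\le e^{\gamma\eta}g_{w\pm\eta}$. Since $|t|\sup|\epsilon|\le t^2/(4L)+L\sup|\epsilon|^2$, we also have $g_w\le2\phi_w+2L\sup|\epsilon|^2$.

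Define

$$\Lambda_j=L\delta^2+\max_{w\in2^{-j}\mathbb Z\cap[0,1]}\mathbb E\phi_w(R(w)).$$

This sequence is nondecreasing, and $\Lambda_0=L\delta^2$. For $w\in2^{-j}\mathbb Z\cap[0,1]$,

$$\mathbb Eg_w(R(w))\le2\Lambda_j,\qquad\mathbb ER(w)^2\le4L\Lambda_j. \tag{7}$$

Let $w$ be an odd multiple of $\eta=2^{-j}$, and let $w'=w\pm\eta$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\phi_w(R(w'))\le\mathbb E\phi_{w'}(R(w'))+2(e^{\gamma\eta}-1)\Lambda_{j-1}+2\omega(\eta)\sqrt{L\Lambda_{j-1}}.$$

Using Lemma A.1 and $2e^x-1\le e^{2x}$, we obtain

$$\Lambda_j\le e^{2\gamma2^{-j}}\Lambda_{j-1}+2\omega(2^{-j})\sqrt{L\Lambda_{j-1}}+2^{-j}LD/N .$$

The exponential factors have product at most $e^{2\gamma}$. With $\Omega=\sum_{j\ge1}\omega(2^{-j})$, iteration and monotonicity give

$$\Lambda_j\le e^{2\gamma}\big(L\delta^2+LD/N+2\Omega\sqrt{L\Lambda_j}\big).$$

An inequality $x\le a+a'\sqrt x$ implies $x\le2a+a'^2$. Hence $\Lambda_j\le4Le^{4\gamma}(D/N+\Delta^2)$ for every $j$, and (7) proves the first claim.

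For the second claim, $Q$ and $q$ are both nondecreasing and $L$-Lipschitz, so $\omega(\eta)\le\min(2\delta,L\eta)$. If $\delta=0$, this gives $\Delta=0$. Otherwise, splitting the sum at $j=\lceil\log_2^+(L/\delta)\rceil$ gives $\Omega\le2\delta\{\log_2^+(L/\delta)+1\}+\delta$.

For the corollary, let $\rho$ be the side length of the cubes. Take $q(u\mid k,x)=Q(u\mid k,x')$, where $x'$ is the center of the cube containing $x$. Then $\delta\le C_0\rho^\beta$ and $\omega(\eta)\le C_0\rho^\beta\eta$, so $\Delta\le2C_0\rho^\beta$. Substituting $M=\rho^{-d}$ into Theorem 2.5 gives the result. ∎

#### A.2.6 Proof of Theorem 2.7

Let $w=1-\alpha$, and let $c$ be the method's threshold clipped to $[0,1]$. Under the uniform law $P_0$, the conditional coverage equals $c$. Put

$$\psi(u)=\mathbb 1(u\le w)-w,\qquad\tau=\min\big\{1,\sqrt{J/(N\sigma^2)}\big\}.$$

Let $P_j$ give $Y$ the density $1-\tau\psi$ when $V=j$, and the uniform density otherwise.

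We have $\int_0^c\psi\ge\sigma^2-|c-w|$. So under $P_j$, on the event $V_N=j$, the conditional coverage is

$$c-\tau\int_0^c\psi\le w+2|c-w|-\tau\sigma^2 .$$

Validity therefore requires $\tau\sigma^2\le2\,\mathbb E_j(|c-w|\mid V_N=j)$.

The likelihood ratio of the calibration sample has second moment $(1+\tau^2\sigma^2/J)^{N-1}\le e$ under $P_0$. By the Cauchy–Schwarz inequality,

$$\tau^2\sigma^4\le4e\,\mathbb E_0\{(c-w)^2\mid V_N=j\}.$$

Averaging over $j$ proves the theorem. ∎

### A.3 Limitations

The regional guarantee averages over the agents present in a region. The error $\mathcal E(\alpha)$ likewise averages over agents and instances, so a particular small agent may have a larger error.

The approximation terms are sup-norm distances between quantile functions, which calls for bounded or transformed scores. The coins add variance, asymptotically a factor of two over split conformal prediction in Section 3.3. The server sees scores and region labels, and we prove no formal privacy guarantee.

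Finally, the accuracy proof uses total unimodularity, which can fail for three crossed partitions. We do not know whether the same guarantees are attainable there.
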